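# A Short Proof of the Near Optimality of Limit Switching Policies for Tandem Queues in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two queues in tandem, in heavy traffic, with finite buffers and state dependent arrival and service times. The inputs, the connecting link and the first processor can be switched off at a fixed cost. Kushner and Ramachandran assumed that the limit reflected diffusion has a piecewise smooth $\delta$-optimal feedback policy for each $\delta>0$. They showed that this policy has asymptotically the same discounted cost when applied to the queues, and is $2\delta$-optimal for them, uniformly in the initial state. We give a short, self-contained proof. The hypotheses are theirs, including two that they invoke during their proof: the diffusion is nondegenerate, and the cost of the feedback policy does not depend on how ties are broken. The proof rests on one deterministic inequality for the motion between switches, and on a linear function that decreases along every impulse. It uses no random time change, no reflection map and no higher moments of the number of switches.

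**Key Words:** heavy traffic, tandem queues, switching costs, impulse control, nearly optimal policies, oscillation inequality.

## 1. Introduction

We study the on/off control problem of Kushner and Ramachandran [1], posed for a two-station network of the kind treated by Reiman [2]. In the heavy traffic limit, the queue lengths form a reflected diffusion while everything is on, and they jump when something is turned off. The main result of [1], Theorem 5.4 there, says that a sufficiently regular, nearly optimal policy for this limit is also nearly optimal for the queues. Our purpose is to prove that theorem simply.

The proof in [1] introduces a correction process for each way in which a flow can be interrupted, and relates these by a list of auxiliary limits. Its martingales are indexed by customers and then changed in time. The reflection terms come from a reflection map applied piece by piece. Convergence of the costs uses bounds on higher moments of the number of switches, followed by a separate uniform integrability argument for the lost customers. The moment bounds and the final theorem are given in outline.

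We replace this apparatus by two observations.

1. Between switches, the queue length vector moves along a straight line, up to an error bounded by the oscillation of a single noise process $Z^\epsilon$. The same oscillation bounds the idleness and the error in the losses. This holds for every sample path (Lemma 3.1).
2. One linear function decreases along all the nonzero velocities. Hence a regular feedback policy can switch only a bounded number of times before $Z^\epsilon$ has moved by a fixed amount. Such moves are counted by a quadratic variation (Lemma 3.3).

The first observation gives tightness and the form of the limit. The second gives one first moment bound, which controls the switching costs, the losses and the infinite horizon together.

We keep the outer scheme of [1]: take a subsequence, identify its limit by a martingale argument, and apply Fatou's lemma. Several other ingredients are also borrowed. Identity (3.6) is the decomposition of Daley and Miyazawa [3], applied to uncontrolled state dependent queues in [4] and [5]. Lemma 3.1 is an elementary relative of the oscillation inequalities of [6]. Counting the moves of a martingale by its quadratic variation is classical; compare [7]. Conditions that prevent controls from cancelling are familiar in singular control, as in [8, Assumption 2.6]. Our argument for hitting times adapts the Poincaré–Zaremba cone condition.

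Later general methods are designed for singular controls, and use a stretching of time [9], [10] or successive approximations of the limit control [8]. Neither device is needed here. Only textbook facts about martingales, Brownian motion and weak convergence are quoted without proof.

Section 2 gives the model, Section 3 the estimates, and Section 4 the limit problem. In Section 5 we state the hypotheses on the feedback policy, compare them with those of [1], and prove the main result, Theorem 5.3.

## 2. The Queueing Problem and the Assumptions

The model is that of [1], in vector notation. Time advances in steps of length $\epsilon$. Let $X^\epsilon=(X^1,X^2)$ be $\sqrt\epsilon$ times the vector of queue lengths, held constant between grid times. The scaled buffers define $G=[0,B_1]\times[0,B_2]$. An initial state $x\in G$ is rounded to the lattice.

There are four *clocks* $j\in\{a1,a2,d1,d2\}$, for the external arrivals and the services at the two stations. From time $0$, clock $j$ runs through consecutive intervals of $\Delta_{j,0},\Delta_{j,1},\dots\ge1$ steps, and it *rings* at the end of each. The clocks keep running when a station is empty or a switch is off.

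Each ring has one of the seven *types* $01,02,10,11,12,20,22$. Type $il$ is a potential move from $i$ to $l$, where $0$ is the exterior. We identify the types with the unit vectors $e$ of $\mathbb R^7$. The routing probabilities are $p_{il}$, and the stations are connected: $p_{12}>0$.

The *mode* $P=(P^{01},P^{02},P^1,P^{12})\in\{0,1\}^4$ records which of the two inputs, the first processor and the link are on. Write $\mathbf 1$ for the mode with everything on. For $z\in\mathbb R^7$ put
$$
\begin{aligned}
H(P)z&=\big(P^{01}z_{01}-P^1(z_{10}+z_{12}),\ \ P^{02}z_{02}+P^1P^{12}z_{12}-z_{20}\big),\\
q(P)z&=q_{01}(1-P^{01})z_{01}+q_{02}(1-P^{02})z_{02}+q_{12}P^1(1-P^{12})z_{12},
\end{aligned}\tag{2.1}
$$
where the $q_{il}>0$ are the prices of lost customers. In mode $P$, a ring of type $e$ adds $\sqrt\epsilon H(P)e$ to $X^\epsilon$ and $\sqrt\epsilon\,q(P)e$ to the accumulated loss $L^\epsilon$. The exception is a service ring at a station that was empty at the start of the step. Such a ring is *void* and has no effect.

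Let $\mathcal F^\epsilon_t$ contain the history up to $t$, including the lengths of all intervals begun by then. A policy consists of grid stopping times $0=\tau_0\le\tau_1\le\cdots\to\infty$ and $\mathcal F^\epsilon_{\tau_n}$-measurable modes $P_n$, with $P_{n+1}\neq P_n$. The motion from $\tau_n$ to $\tau_{n+1}$, which takes place in mode $P_n$, is the $n$th *leg*. Let $P_{-1}=P$ be the initial mode. The cost is $V^\epsilon(\pi,x,P)=EJ^\epsilon(\infty)$, where
$$
J^\epsilon(T)=\int_0^Te^{-\beta t}\big[k(X^\epsilon(t))\,dt+dL^\epsilon(t)\big]+\sum_{\tau_n\le T}e^{-\beta\tau_n}\kappa(P_{n-1},P_n).\tag{2.2}
$$
Here $\beta>0$, and $\kappa(P,Q)$ is the sum of the fixed costs $k_\alpha>0$ of the switches that are on in $P$ and off in $Q$. The function $k$ is bounded and continuous. Adding a constant to it shifts all costs equally, so we take $k\ge0$.

A policy is *admissible* if it satisfies the first of the following conditions. The others are assumed throughout.

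**A2.1.** *In a step that begins with $X^1=0$, we have $P^{01}=1$. In a step that begins with $X^2=0$, we have $P^{02}=P^1=P^{12}=1$. In a step that begins with $X^i\ge B_i$, every input to station $i$ is off.*

Thus $X^\epsilon$ stays within $O(\sqrt\epsilon)$ of $G$. Below, the conditional moments of an interval begun at $t$ are taken given the earlier history, the types of the rings at $t$, and the other intervals begun at $t$. Error terms are uniform in all variables.

**A2.2.** *An interval of clock $j$ begun at $t$ has conditional mean $[g_j+\sqrt\epsilon f_j(X^\epsilon(t))+o(\sqrt\epsilon)]^{-1}$, where $g_j>0$ and $f_j$ is bounded and continuous.*

**A2.3.** *As $K\to\infty$, $\varrho(K):=\sup E[\Delta_{j,m}^2;\ \Delta_{j,m}>K]\to0$. The supremum is over $j$, $m$, small $\epsilon$, initial conditions and policies.*

**A2.4.** *$g_{a1}=(1-p_{11})g_{d1}$ and $g_{a2}+p_{12}g_{d1}=(1-p_{22})g_{d2}$.*

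**A2.5.** *Given $\mathcal F^\epsilon_{t-\epsilon}$, the types of the service rings at $t$ are independent, with probabilities $p_{il}$.*

**A2.6.** *An interval of clock $j$ begun at $t$ has conditional variance $\sigma_j^2(X^\epsilon(t))+o(1)$, where $\sigma_j$ is continuous.*

We write $F[s,t]=F(t)-F(s)$. Constants $C$ do not depend on $\epsilon$, which is always small. A family of processes is *C-tight* if it is tight in the Skorokhod topology and its limits as $\epsilon\to0$ are continuous.

## 3. A Representation of $X^\epsilon(\cdot)$ Between Switches

In this section the policy is any admissible one, and we omit the superscript $\epsilon$.

**The velocities.** Let $\bar e_j$ be the mean type of a ring of clock $j$, and put $\lambda=\sum_jg_j\bar e_j$. Let $N(t)\in\mathbb R^7$ count all rings up to $t$ by type, whether or not they have any effect. At grid times define
$$
Z(t)=\sqrt\epsilon\,\big(N(t)-\lambda t/\epsilon\big),\qquad
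\omega(s,t)=\sqrt\epsilon+\max_{s\le s'\le t'\le t}|Z[s',t']|.\tag{3.1}
$$
Put $v(P)=H(P)\lambda$ and $c(P)=q(P)\lambda$. By (A2.4),
$$
v(P)=\big(g_{a1}(P^{01}-P^1),\ \ -g_{a2}(1-P^{02})-p_{12}g_{d1}(1-P^1P^{12})\big).\tag{3.2}
$$
This vanishes only for $P=\mathbf 1$. With $\ell=(p_{12}/2,\,1)$, there is $\gamma>0$ such that
$$
\ell\cdot v(P)\le-\gamma|v(P)|\quad\text{for all }P.\tag{3.3}
$$
Indeed, if $P^1=1$, both coordinates of $v(P)$ are nonpositive. If $P^1=0$, then $\ell\cdot v(P)\le p_{12}(g_{a1}/2-g_{d1})<0$.

**The pathwise estimate.** Let $Y^1$ be $\sqrt\epsilon$ times the number of void rings of types $10$ and $12$ that occur while $P^1=1$. Let $Y^{12}$ be the part due to type $12$. Let $Y^2$ be $\sqrt\epsilon$ times the number of void rings of type $20$, and put $Y=(Y^1,Y^2)$.

Suppose that the grid times $s\le t$ belong to one leg, with mode $P$, and put $u=(t-s)/\sqrt\epsilon$. The definitions give
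$$
\begin{aligned}
X[s,t]&=u\,v(P)+H(P)Z[s,t]+(Y^1,\ Y^2-P^{12}Y^{12})[s,t],\\
L[s,t]&=u\,c(P)+q(P)Z[s,t]-q_{12}(1-P^{12})Y^{12}[s,t].
\end{aligned}\tag{3.4}
$$

**Lemma 3.1.** *There is a constant $C_0$ such that, for all such $s,t$ and every sample path,*
$$
|Y[s,t]|+|X[s,t]-u\,v(P)|+|L[s,t]-u\,c(P)|\le C_0\,\omega(s,t).\tag{3.5}
$$

**Proof.** By (3.4) and $0\le Y^{12}[s,t]\le Y^1[s,t]$, it suffices to bound $Y[s,t]$.

If $Y^1$ increases in $(s,t]$, let $t'$ be the last time it does so. That step began with $X^1=0$ and $P^1=1$. By (A2.1) and (3.2), the first coordinate of $v(P)$ is zero. Also $X^1[s,t']\le X^1(t')\le\sqrt\epsilon$. So (3.4) on $[s,t']$ gives $Y^1[s,t]=Y^1[s,t']\le C\omega(s,t)$.

If $Y^2$ increases, (A2.1) likewise makes the second coordinate of $v(P)$ zero. At the last increase, $X^2\le2\sqrt\epsilon$. Hence $Y^2[s,t]\le C\omega(s,t)+Y^{12}[s,t]\le C\omega(s,t)$. Q.E.D.

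**The noise.** Let $R_j(t)\ge1$ be the number of steps from $t$ to the next ring of clock $j$. The intervals that this clock begins in $(0,t]$ have total length $t/\epsilon+R_j(t)-R_j(0)$. Let $\zeta(t)$ be the sum of $e-g_j\Delta\,\bar e_j$ over the clocks that ring at $t$, where $e$ is the type of the ring and $\Delta$ is the interval it begins. Then
$$
Z(t)=\sqrt\epsilon\sum_{0<s\le t}\zeta(s)+\rho[0,t],\qquad \rho=\sqrt\epsilon\sum_jg_jR_j\bar e_j.\tag{3.6}
$$
Write the first term as $M+B$, where $M$ is a martingale and $B$ is the sum of the one-step conditional means.

The set of clocks that ring at $t$ is known at $t-\epsilon$. By (A2.2), $1-g_j\Delta$ has conditional mean $\sqrt\epsilon f_j(X(t))/g_j+o(\sqrt\epsilon)$, even given the types and the other new intervals. Its covariance with any of those, given $\mathcal F_{t-\epsilon}$, is therefore $O(\sqrt\epsilon)$. With (A2.5) and (A2.6), this gives
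$$
B(t)=\sum_j\int_0^t[b_j(X(s-))+o(1)]\,\mu_j(ds),\qquad
\langle M\rangle(t)=\sum_j\int_0^t[\Sigma_j(X(s-))+o(1)]\,\mu_j(ds).\tag{3.7}
$$
Here $\mu_j$ has mass $\epsilon/g_j$ at each ring of clock $j$, and
$$
b_j=f_j\bar e_j,\qquad \Sigma_j=g_j\big[\operatorname{diag}(\bar e_j)+(g_j^2\sigma_j^2-1)\bar e_j\bar e_j^{\top}\big].
$$
A clock rings at most once per step. So $|B[s,t]|+|\langle M\rangle[s,t]|\le C(t-s)$ at grid times.

**Lemma 3.2.** *For any choice of policies and each $T$, $\sup_{t\le T}|\rho(t)|\to0$ in $L^2$, and the variables $\sup_{t\le T}|M(t)|^2$ are uniformly integrable. The processes $M$ and $Z$ are C-tight, and $E\omega(0,T)$ is bounded.*

**Proof.** Each clock begins at most $1+T/\epsilon$ intervals by time $T$. Hence
$$E\sup_{t\le T}|\rho(t)|^2\le C\big[\epsilon K^2+(T+1)\varrho(K)\big]$$
for every $K$, which proves the first claim.

Write $M=M'+M''$ by centering $\zeta1_{\{|\zeta|\le K\}}$ and $\zeta1_{\{|\zeta|>K\}}$ separately. Note that $|\zeta(t)|$ is at most $C$ times the longest interval begun at $t$. The inequalities of Burkholder and Doob give, at grid times,
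$$
E|M'[s,t]|^4\le CK^4(t-s)^2,\qquad E\sup_{t\le T}|M''(t)|^2\le CT\varrho(K/C).
$$
For fixed $K$, the process $M'$ is C-tight by Kolmogorov's criterion, and its supremum on $[0,T]$ is bounded in $L^4$. Letting $K\to\infty$ proves the claims for $M$. Those for $Z$ and $\omega$ follow from (3.6). Q.E.D.

**Lemma 3.3.** *Fix $\eta>0$. For small $\epsilon$ and any bounded grid stopping time $\theta$, there are grid stopping times $\theta=\theta_0<\theta_1<\cdots$ such that $\theta_{m+1}-\theta_m\le2$, $\omega(\theta_m,\theta_{m+1})\le3\eta$, and*
$$
E\sum_{m\ge0}e^{-\beta\theta_m}\le C_\eta\,Ee^{-\beta\theta}+o(1).\tag{3.8}
$$
*The constant and the error term do not depend on $\theta$ or the policy.*

**Proof.** Let $\theta_{m+1}$ be the first grid time $t>\theta_m$ with $|Z[\theta_m,t]|\ge\eta$ or $t\ge\theta_m+1$. The steps of $Z$ are $O(\sqrt\epsilon)$, so only (3.8) needs proof.

Call an interval *long* if $\sqrt\epsilon\Delta>\xi$, and let $\Lambda$ be the part of $\rho$ due to long intervals. Fix $\xi>0$ so small that $|\rho-\Lambda|\le\eta/4$. A long interval $\Delta_{j,m}$ contributes at most $C\sqrt\epsilon\Delta_{j,m}\le C\epsilon\Delta_{j,m}^2/\xi$ to the variation of $\Lambda$, and it begins no earlier than $\epsilon m$. Thus
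$$
E\int_0^\infty e^{-\beta t}|d\Lambda(t)|\le\frac C\xi\,\varrho(\xi/\sqrt\epsilon)\sum_{m\ge0}\epsilon e^{-\beta\epsilon m}\longrightarrow0.\tag{3.9}
$$

By (3.6), either $\theta_{m+1}-\theta_m\ge1$, or one of $M,B,\Lambda$ changes by at least $\eta/6$ between these two times. In every case,
$$
1\le C_\eta\big(\theta_{m+1}-\theta_m+|M[\theta_m,\theta_{m+1}]|^2+|\Lambda[\theta_m,\theta_{m+1}]|\big).
$$
Given $\mathcal F_{\theta_m}$, the squared term has mean at most $C\,E[\theta_{m+1}-\theta_m\mid\mathcal F_{\theta_m}]$. Multiply by $e^{-\beta\theta_m}$, take expectations and sum. The left side of (3.8) is then at most $C_\eta E\int_\theta^\infty e^{-\beta t}(dt+|d\Lambda(t)|)$. Now use (3.9). Q.E.D.

## 4. The Limit Control Problem

Put $H=H(\mathbf 1)$, $b=\sum_jb_j$, $\Sigma=\sum_j\Sigma_j$ and $r=p_{12}/(1-p_{11})\le1$.

An *admissible policy* $\pi$ from $(x,P)$ is defined on some probability space with a right continuous filtration. It has stopping times $0=\tau_0\le\tau_1\le\cdots\to\infty$, modes $P_n$ and points $x_n\in G$ known at $\tau_n$, and continuous adapted processes $Z,Y$. We require $x_0=x$ and the following properties, the first two whenever $\tau_n<\infty$.

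(i) If $P_n\ne\mathbf 1$, the leg is *fast*. Then $\tau_{n+1}=\tau_n$ and $x_{n+1}=x_n+u_nv(P_n)$ for some $u_n\ge0$. The path of the leg is the line segment between these points.

(ii) If $P_n=\mathbf 1$, the leg is *slow*. Its path is
$$
X(t)=x_n+HZ[\tau_n,t]+(Y^1,\ Y^2-rY^1)[\tau_n,t]\in G,\qquad\tau_n\le t<\tau_{n+1}.\tag{4.1}
$$
If $\tau_{n+1}<\infty$, the same expression at $t=\tau_{n+1}$ equals $x_{n+1}$. Each $Y^i$ is nondecreasing and increases only when $X^i=0$.

(iii) The process $M=Z-\int_0^\cdot b(X)\,ds$ is a martingale with quadratic variation $\int_0^\cdot\Sigma(X)\,ds$.

Define $J$ as in (2.2), with a loss $u_nc(P_n)$ at time $\tau_n$ for each fast leg. Set
$$V(\pi,x,P)=EJ(\infty),\qquad V(x,P)=\inf_\pi V(\pi,x,P).$$

This is the problem of [1, Section 4], with admissibility in the martingale form given there. Consecutive fast legs are its simultaneous impulses. The coordinates of $M$ are its $\tilde A^i,\tilde D^{ij}$, and our $Y^i$ is its $(1-p_{ii})Y^i$. As in [1], impulses are limits of physical motions, so they may run along an edge of $G$.

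## 5. Weak Convergence and Near Optimality

**Theorem 5.1.** *Assume (A2.2)–(A2.6). Along a sequence $\epsilon\to0$, let $x^\epsilon\to x$, and let $\pi^\epsilon$ be admissible with $V^\epsilon(\pi^\epsilon,x^\epsilon,P)$ bounded. Then a subsequence of the systems can be realized on one probability space, together with an admissible $\pi$ from $(x,P)$, so that almost surely:*

- *$\tau_n^\epsilon\to\tau_n$ for every $n$.*
- *If $\tau_n<\infty$, then $(P_n^\epsilon,X^\epsilon(\tau_n^\epsilon))\to(P_n,x_n)$, and each point of the $n$th leg of $\pi$ is a limit of points of the $n$th leg of $\pi^\epsilon$.*
- *$J^\epsilon(T)\to J(T)$ for every finite $T\notin\{\tau_n\}$.*

*Along this subsequence,*
$$\liminf V^\epsilon(\pi^\epsilon,x^\epsilon,P)\ge V(\pi,x,P)\ge V(x,P).\tag{5.1}$$

**Proof.** (a) *Compactness.* There are four switches, so $n$ changes of mode include at least $(n-4)/2$ shutoffs. Since the costs are bounded,
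$$
Ee^{-\beta\tau_n^\epsilon}\le C/(n-4),\qquad n>4.\tag{5.2}
$$
The number of legs begun by time $T$ is therefore tight. Lemmas 3.1 and 3.2 now show that $Y^\epsilon$ is C-tight.

By (A2.5), $Y^{12,\epsilon}-rY^{1,\epsilon}$ is a martingale, and its squared jumps sum to at most $\sqrt\epsilon\,Y^{1,\epsilon}$. By (3.5), its second moment at $T\wedge\tau_n^\epsilon$ is at most $\sqrt\epsilon\,nC_0E\omega(0,T)\to0$. So it tends to zero locally uniformly in probability, by Doob's inequality and (5.2).

The triples $(\tau_n^\epsilon,P_n^\epsilon,X^\epsilon(\tau_n^\epsilon))$ lie in a compact space, if we allow the time $\infty$ and use fixed values for the other entries there. Take a subsequence along which all these triples converge in law jointly with $(Z^\epsilon,M^\epsilon,Y^\epsilon,Y^{12,\epsilon},\rho^\epsilon)$. By Skorokhod's representation we may assume almost sure convergence, locally uniform for the processes. By (5.2), $\tau_n\to\infty$.

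(b) *The legs.* Fix a sample point and an $n$ with $\tau_n<\infty$. If $P_n=\mathbf 1$, then (3.4) passes to the limit and gives (4.1), including the endpoint.

If $P_n\neq\mathbf 1$, apply (3.5) to the part of the leg within one time unit of its start. Since $G$ is bounded and $v(P_n)\ne0$, the corresponding $u$ stays bounded. The leg thus lasts $O(\sqrt\epsilon)$, and its $\omega$ tends to zero. By (3.5) again, its path converges to a segment as in (i), and its loss converges to $u_nc(P_n)$.

It follows that $X^\epsilon\to X$ locally uniformly off the locally finite set $\{\tau_n\}$. If $t$ is outside this set and $X^i(t)>0$, then $Y^{i,\epsilon}$ is eventually constant on a fixed neighborhood of $t$. As $Y$ is continuous, this completes (ii). We also obtain $J^\epsilon(T)\to J(T)$ for $T\notin\{\tau_n\}$.

(c) *The martingale.* By (3.1), $\mu_j^\epsilon((0,t])=t+O(\epsilon+\sqrt\epsilon|Z^\epsilon(t)|)$. So $\mu^\epsilon_j$ converges to Lebesgue measure. By (b) and (3.7),
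$$
B^\epsilon(t)\to\int_0^tb(X)\,ds,\qquad\langle M^\epsilon\rangle(t)\to\int_0^t\Sigma(X)\,ds.
$$
In particular, $Z=M+\int_0^\cdot b(X)\,ds$.

Fix $s<t$. Let $\mathcal G_s$ be generated by the values of $(Z,M,Y)$ up to $s$ and by the variables $\phi(\tau_n,P_n,x_n)$, where $\phi$ is continuous and vanishes for $\tau_n\ge s$. Let $\Phi$ be a bounded continuous function of finitely many of these variables. Its physical counterpart $\Phi^\epsilon$ is $\mathcal F_s^\epsilon$-measurable. Hence
$$
E\,\Phi^\epsilon M^\epsilon[s,t]=0,\qquad E\,\Phi^\epsilon\big(M^\epsilon M^{\epsilon\top}-\langle M^\epsilon\rangle\big)[s,t]=0.
$$
The uniform integrability in Lemma 3.2 lets us pass to the limit. This proves (iii) for $(\mathcal G_s)$, and by continuity for $(\mathcal G_{s+})$. For the latter filtration, $\tau_n$ is a stopping time at which $(P_n,x_n)$ is known. Thus $\pi$ is admissible.

Finally, $\liminf J^\epsilon(\infty)\ge J(\infty)$ by (b), and Fatou's lemma gives (5.1). Q.E.D.

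**Feedback rules.** A *rule* is a finite family of closed *cells* $D\subset G$. Each cell has a mode $P_D$ and a *switching curve* $S_D\subset D$, which contains the boundary of $D$ relative to $G$. The curve is a finite union of closed arcs. Each arc has a *successor* cell, whose mode differs from $P_D$. The rule is *regular* if the following hold.

- **R1.** Condition (A2.1) allows $P_D$ at every point of $D\setminus S_D$. An arc with successor $D'$ lies in $D'\setminus S_{D'}$.
- **R2.** If $P_D\ne\mathbf 1$, no open line segment that lies in $D$ and is parallel to $v(P_D)$ meets $S_D$.
- **R3.** If $P_D=\mathbf 1$, each point of $S_D$ is the vertex of an open circular sector contained in $\mathbb R_+^2\setminus D$.

An admissible limit policy *follows the rule from* $(x,D)$ if its legs carry cells $D_0=D,D_1,\dots$, known when the legs begin, with these properties. Leg $n$ has mode $P_{D_n}$, stays in $D_n$, and avoids $S_{D_n}$ strictly between its ends. If it ends, it does so on an arc of $S_{D_n}$ with successor $D_{n+1}$.

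The physical policy $\pi_D^\epsilon$ begins with the cell $D$ and passes to the successor whenever $X^\epsilon$ reaches or steps across an arc. By (R1) this is well defined and admissible for small $\epsilon$. The lattice convention is immaterial. We use only that each leg stays within $o(1)$ of its cell and ends within $o(1)$ of the arc used.

**Theorem 5.2.** *Assume (A2.2)–(A2.6), let $H\Sigma H^\top$ be nonsingular on $G$, and fix a regular rule. Let $x^\epsilon\to x$ in a cell $D$. Every sequence $\epsilon\to0$ has a subsequence along which*
$$V^\epsilon(\pi_D^\epsilon,x^\epsilon,P)\to V(\pi,x,P)$$
*for some $\pi$ that follows the rule from $(x,D)$.*

**Proof.** (a) *The cost after a stopping time.* We show that, uniformly over bounded grid stopping times $\theta$,
$$
E\big[J^\epsilon(\infty)-J^\epsilon(\theta)\big]\le C\,Ee^{-\beta\theta}+o(1).\tag{5.3}
$$

By (R1) and compactness, there is $d>0$ such that, for small $\epsilon$, every completed leg after the initial one has a displacement $z$ with $|z|\ge d$. Choose $\eta$ with $3C_0\eta(\gamma+|\ell|)\le\gamma d/2$, and take the times $\theta_m$ of Lemma 3.3. If such a leg lies within $[\theta_m,\theta_{m+1}]$, then (3.3) and (3.5) give
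$$
\ell\cdot z\le-\gamma|z|+3C_0\eta(\gamma+|\ell|)\le-\gamma d/2.
$$
These legs are consecutive, and $\ell\cdot X^\epsilon$ is bounded. So at most $C$ legs meet $[\theta_m,\theta_{m+1}]$.

Consider the part of any one of them within this interval. In mode $\mathbf 1$ it has no loss. In any other mode, (3.5) bounds $u$ and then the loss by a constant. The entire cost incurred in $(\theta_m,\theta_{m+1}]$ is therefore at most $Ce^{-\beta\theta_m}$. Now (3.8) gives (5.3).

(b) *Convergence of the costs.* Taking $\theta=0$ shows that the costs are bounded. Apply Theorem 5.1, recording each leg's cell along with its mode, and let $\pi$ be the limit.

Fix $A>0$, and fix $T>1$ which is almost surely not one of the $\tau_n$. Let $\theta$ be the first grid time $t$ with $J^\epsilon(t)\ge A$ or $t\ge T-1$. The cost of a single step is bounded, so
$$
J^\epsilon(\theta)\le J^\epsilon(T)\wedge(A+C).
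$$
Markov's inequality gives $Ee^{-\beta\theta}\le e^{-\beta(T-1)}+C/A$. By (5.3) and bounded convergence,
$$
\limsup EJ^\epsilon(\infty)\le EJ(T)+Ce^{-\beta T}+C/A.
$$
Let $A,T\to\infty$. Together with (5.1), this proves that the costs converge to $V(\pi,x,P)$.

(c) *The limit follows the rule.* Cells and arcs are closed. So each leg of $\pi$ stays in its cell and, if it ends, ends on an arc with the correct successor. It remains to exclude an earlier contact with the switching curve. For fast legs this is (R2).

Let leg $n$ be slow, and let $\sigma$ be the first time in $[\tau_n,\tau_{n+1})$ at which $X\in S_{D_n}$. Suppose that such a time exists with positive probability. On that event, condition on the history up to $\sigma$, and put $y=X(\sigma)$. By (R3), there are a vector $z$ and $\alpha>0$ such that the ball of radius $4\alpha h$ about $y+hz$ lies in $\mathbb R_+^2\setminus D_n$ for all small $h>0$. Put
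$$
W_h(t)=h^{-1}HZ[\sigma,\sigma+h^2t],\qquad0\le t\le1.
$$
As $h\to0$, the drift of $W_h$ vanishes and its quadratic variation tends to $tH\Sigma(y)H^\top$. A continuous martingale whose quadratic variation converges in this way converges in law to the Brownian motion with that covariance [11, Theorem 7.1.4]. A nondegenerate Brownian motion stays within $\alpha$ of the path $tz$ on $[0,1]$ with positive probability. Since $\sigma<\tau_{n+1}$, the event
$$
\sup_{t\le1}|W_h(t)-tz|<\alpha,\qquad\sigma+h^2<\tau_{n+1}
$$
has positive conditional probability for small $h$.

The segment from $y$ to $y+hz$ lies in the quadrant. On this event, evaluate (4.1) at the last increase of $Y^1$ in $[\sigma,\sigma+h^2]$, and then at that of $Y^2$, as in Lemma 3.1. This bounds their increments by $\alpha h$ and $2\alpha h$. Hence $|X(\sigma+h^2)-y-hz|<4\alpha h$. So the leg leaves $D_n$, a contradiction. Q.E.D.

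**The main theorem.** We now add the remaining hypotheses of [1].

**A5.1.** *The uncontrolled reflected diffusion is unique in law for each initial state. It is nondegenerate: $H\Sigma H^\top$ is nonsingular on $G$.*

**A5.2.** *For each $\delta>0$ there is a regular rule with the following properties.*

*(a) The cost does not depend on how ties are broken. That is, for $x\in D$ and initial mode $P$, the policies that follow the rule from $(x,D)$ have a common cost $w_D(x,P)$.*

*(b) Each $(x,P)$ is assigned an initial cell $D=D(x,P)$ with $x\in D\setminus S_D$. The resulting policy $\pi_\delta$ is $\delta$-optimal:*
$$V(\pi_\delta,x,P)=w_{D(x,P)}(x,P)\le V(x,P)+\delta.$$

**Comment on (A5.1) and (A5.2).** Nondegeneracy is not listed in Theorem 5.4 of [1], but part (a) of the proof there relies on it. It holds, for example, if $\sigma_{a1}$ and $\sigma_{a2}$ never vanish.

Our cells are the closures of the sets $G_i(P)$ of [1] and of the complement of its decision set $G(1)$. Regularity follows from the conditions imposed there.

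- Condition (R1) says that the policy obeys (A2.1) and that each boundary piece is strictly interior to the next set.
- For fast legs, [1] assumes that the lines are not tangent to the boundary and that the distance along them to the boundary is continuous. At a point violating (R2), a non-tangent line would be interior on both sides, and this distance would jump.
- The boundary of $G(1)$ consists of differentiable curves meeting non-tangentially, which gives the sectors in (R3). On the outer edges of $G$, the sector can be taken outside $G$.

If an initial state lies on a switching curve, the successor serves as its initial cell in (b).

Uniqueness in (A5.1) fixes the law of each slow leg given its past, since the leg can be continued as an uncontrolled diffusion. Policies that follow a rule can therefore differ only at ties: a point common to two arcs, or a start on the switching curve. In [1] any of the competing actions may be used at a tie, and part (d) of the proof takes the choice to be irrelevant. This is (A5.2)(a), and it is what makes $V(\pi_\delta,x,P)$ well defined.

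Let $\pi_\delta^\epsilon=\pi^\epsilon_{D(x,P)}$ be the adaptation of $\pi_\delta$ to the queues. The following is Theorem 5.4 of [1].

**Theorem 5.3.** *Assume (A2.2)–(A2.6), (A5.1) and (A5.2). For each $\delta>0$ and each $P$,*
$$
\sup_{x\in G}\big|V^\epsilon(\pi_\delta^\epsilon,x,P)-V(\pi_\delta,x,P)\big|\longrightarrow0,\tag{5.4}
$$
*and*
$$
\limsup_{\epsilon\to0}\ \sup_{\pi^\epsilon\ \mathrm{admissible}}\ \sup_{x\in G}\ \big[V^\epsilon(\pi_\delta^\epsilon,x,P)-V^\epsilon(\pi^\epsilon,x,P)\big]\le\delta.\tag{5.5}
$$
*In particular, the double supremum is at most $2\delta$ for small $\epsilon$.*

**Proof.** (a) By Theorem 5.2 and (A5.2)(a),
$$
V^\epsilon(\pi_D^\epsilon,x^\epsilon,P)\to w_D(x,P)\quad\text{whenever }x^\epsilon\to x\text{ in }D.\tag{5.6}
$$
Given $y_m\to x$ in $D$, choose $\epsilon_m\downarrow0$ with $|V^{\epsilon_m}(\pi_D^{\epsilon_m},y_m,P)-w_D(y_m,P)|<1/m$. Then (5.6) gives $w_D(y_m,P)\to w_D(x,P)$. Thus $w_D(\cdot,P)$ is continuous, and (5.6) implies uniform convergence on the compact set $D$. There are finitely many cells, so (5.4) follows.

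(b) The function $V(\cdot,P)$ is upper semicontinuous. To see this, fix $x$ and $\delta'>0$, and let $D$ be the initial cell of $\pi_{\delta'}$ at $(x,P)$. It contains a neighborhood of $x$ in $G$. Hence
$$
\limsup_{y\to x}V(y,P)\le\lim_{y\to x}w_D(y,P)=w_D(x,P)\le V(x,P)+\delta',
$$
and $\delta'$ is arbitrary.

(c) By compactness of $G$, it suffices to check (5.5) along sequences $x^\epsilon\to x$ and admissible $\pi^\epsilon$. By (5.4), $\delta$-optimality and (b),
$$
\limsup V^\epsilon(\pi_\delta^\epsilon,x^\epsilon,P)\le\limsup V(x^\epsilon,P)+\delta\le V(x,P)+\delta.
$$
On the other hand, $\liminf V^\epsilon(\pi^\epsilon,x^\epsilon,P)\ge V(x,P)$. This is trivial if the lower limit is infinite, and otherwise follows from Theorem 5.1 applied to a subsequence that attains it. Subtracting gives (5.5). Q.E.D.

**Extensions.** Since $\delta$ is arbitrary, the hypotheses of Theorem 5.3 also give $\inf_\pi V^\epsilon(\pi,x,P)\to V(x,P)$, uniformly in $x$.

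As in [1], the existence of the policies in (A5.2) is assumed, and we do not address when it holds. It is a demanding assumption, particularly at ties and on the edges of $G$, where (A2.1) forces switches. Theorems 5.1 and 5.2 do not use it, and they give a local statement under the hypotheses of Theorem 5.2 alone. If every policy that follows the rule from one given $(x,D)$ is $\delta$-optimal for $(x,P)$, then
$$
\limsup_{\epsilon\to0}\Big[V^\epsilon(\pi_D^\epsilon,x,P)-\inf_\pi V^\epsilon(\pi,x,P)\Big]\le\delta,
$$
even if the cost depends on how ties are broken.
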